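\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Sample Complexity of Sparse Contextual Bandits\\ via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding a near-optimal policy in a finite class $\Pi$
from i.i.d.\ contextual bandit feedback, when there are $K$ actions and the
rewards are $s$-sparse. \citet{erez2026} proved that
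$\widetilde O((s/\eps^2+K/\eps)\log(|\Pi|/\delta))$ samples suffice for accuracy
$\eps$ and confidence $1-\delta$. We give a short, elementary proof of their
theorem, with the explicit bound
\[
  \left\lceil\left(\frac{96s}{\eps^2}+\frac{32K}{\eps}\right)
  \ln\frac{3|\Pi|}{\delta}\right\rceil .
\]
The learner returns a member of $\Pi$ and needs only the weakest of their sparsity
assumptions, $\E\|r\|_2^2\le s$.

The algorithm is a single loop. It favors the policies whose reward estimates have
had large squares, and at the end it returns the empirically best policy. The
analysis rests on the identity $(1+u)(1-u)=1-u^2$, and its only tail bound is
Markov's inequality. The extensions to Natarajan classes and to combinatorial
semi-bandits follow as well.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit problem, a learner repeatedly sees a random
context, picks one of $K$ actions, and is told the reward of that action alone. We
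ask how many rounds it needs to find, with probability $1-\delta$, a policy whose
expected reward is within $\eps$ of the best in a class $\Pi$. For general rewards
in $[0,1]$, uniform exploration achieves this in
$O((K/\eps^2)\log(|\Pi|/\delta))$ rounds.

In bandit multiclass classification \citep{kakade2008,daniely2011}, only one
action is rewarded in each round. More generally, the reward vector may have
$L_1$-norm at most $s\ll K$. \citet{erez2024fast} and \citet{erez2025} showed that
the leading factor $K/\eps^2$ then drops to $s/\eps^2$, at the price of an
additive term of order $K^9$. \citet{erez2026} removed that term and obtained the
rate
\begin{equation}\label{eq:rate}
  \widetilde O\left(\left(\frac{s}{\eps^2}+\frac{K}{\eps}\right)
  \log\frac{|\Pi|}{\delta}\right).
\end{equation}

They gave two proofs of \eqref{eq:rate}, and we know of no others. The first (their
Theorem~2)\footnote{Numbered statements of \citet{erez2026} refer to the arXiv
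version.} goes through the decision-estimation coefficient (DEC). It loses no
logarithmic factor, but it assumes sparsity at every context and returns a
randomized policy that need not lie in $\Pi$. The second (their Theorem~3) uses an
explicit two-phase algorithm. It returns a member of $\Pi$ and assumes sparsity
only on average, but it loses a logarithmic factor. This paper gives one short
argument that implies both guarantees.

\subsection{Summary of contributions}

\begin{itemize}
\item Our main contribution is a self-contained proof of \eqref{eq:rate}
(Theorem~\ref{thm:main}). There is no extra logarithmic factor, the output lies in
$\Pi$, and sparsity is assumed only on average. The whole proof is in
Section~\ref{sec:main}.

\item A standard covering step then gives the corresponding bound for bandit
multiclass classification over classes of finite Natarajan dimension
(Corollary~\ref{cor:natarajan}).

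\item With the usual semi-bandit estimator, the same proof gives the combinatorial
semi-bandit bound of \citet{erez2026}, again with no extra logarithmic factor
(Appendix~\ref{app:semi}).
\end{itemize}
We treat only sample complexity upper bounds. The lower bound of \citet{erez2026}
and their estimate of the DEC itself are neither used nor reproved.

\subsection{Technical overview}

\paragraph{The existing proofs.}
The DEC proof combines a minimax theorem for exploration-by-optimization
\citep{foster2022} with a variance-sensitive Hellinger inequality, an
exponential-weights analysis and an online-to-batch conversion. The two-phase
proof first learns one exploration distribution under which \emph{every} policy
has a low-variance reward estimate. That step uses the regret bound of Hedge, a
harmonic-sum inequality, and three applications of Freedman's inequality under
different filtrations. Bernstein's inequality is then applied to a fresh sample.

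\paragraph{Average variance is enough.}
We never construct a distribution that is good for every policy. Take any
distribution $p$ over $\Pi$, and explore by following $p$ half of the time. The
importance-weighted estimates $Y(\pi)$ then have second moment at most $2s$
\emph{on average over $\pi\sim p$}. This average is what governs the growth of the
total weight in a multiplicative-weights scheme that samples from its own weights.
So if we divide the weight of $\pi$ by $1-\eta^2Y(\pi)^2$ in each round, the
expected total weight grows by a factor of only $1+O(\eta^2s)$ per round.

\paragraph{The weights bound the estimation errors.}
The update is chosen to match the inequality
\begin{equation}\label{eq:key}
  e^{u}\;\le\;\frac{1}{1-u}\;=\;(1+u)\cdot\frac{1}{1-u^2}
  \qquad (|u|<1),
\end{equation}
which is just $1-u\le e^{-u}$. Put $u=\pm\eta Y(\pi)$ and multiply over the
rounds. The left side becomes an exponential of the empirical reward of $\pi$. The
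factors $1+u$ are linear in an unbiased estimate, so the mean of their product
depends on the true reward and not on the variance. The remaining factors multiply
to the weight of $\pi$, which is at most the total weight.

\subsection{Related work}

\paragraph{Contextual bandits.}
Our sampling rule and estimator are those of EXP4 \citep{auer2002}, and
Lemma~\ref{lem:estimates} is the standard calculation from its analysis. The
benefit of sparsity in such second-moment terms is well known
\citep{kwon2016,bubeck2018,erez2024real}. EXP4.P \citep{beygelzimer2011} obtains
high-probability bounds by adding a variance bonus to the reward in its update.
That bonus is an inverse probability and does not reflect sparsity. Our update
uses the observed squared estimate and has no linear reward term.

\paragraph{Low-variance exploration.}
The idea of exploring so as to keep the variance small for all policies goes back
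to \citet{dudik2011} and \citet{agarwal2014}. It was adapted to sparse rewards by
\citet{erez2024fast} and \citet{erez2025}. The closest work to ours is the
two-phase algorithm of \citet{erez2026}. Building on \citet{cohen2025}, they run
multiplicative weights on payoffs that measure variance, and we take this idea
from them. They play uniformly random actions while the weights are being learned.
We play from the current weights and use the same rounds for estimation.

\paragraph{Product martingales.}
Products of factors that are linear in the observations are the basic tool of
estimation by betting \citep{waudby2024}. They have been applied to importance
weighting by \citet{karampatziakis2021} and, as logarithmic smoothing, by
\citet{sakhi2024}. Bounding a deviation by a sum of observed squares is also a
known device \citep[e.g.,][]{fan2015}. What we add is the use of the correction
factor in such a bound as the exploration weight.

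\section{Problem setup}

\paragraph{Contextual bandits.}
Let $\cX$ be a context space, $\cA$ a set of $K$ actions, and $\Pi$ a finite class
of policies $\pi:\cX\to\cA$. In round $t$, a fresh pair $(x_t,r_t)$ is drawn from
an unknown distribution $\cD$ on $\cX\times[0,1]^{\cA}$. The learner sees $x_t$,
chooses $a_t\in\cA$, and then sees $r_t(a_t)$. The value of a policy is
$R(\pi)=\E_{(x,r)\sim\cD}[r(\pi(x))]$. We call $\hat\pi$ \emph{$\eps$-optimal} if
$R(\hat\pi)\ge R(\pi)-\eps$ for all $\pi\in\Pi$.

\paragraph{Reward sparsity.}
The learner is given a number $s$ such that
\begin{equation}\label{eq:sparse}
  \E_{(x,r)\sim\cD}\,\|r\|_2^2\le s .
\end{equation}
This is the hypothesis of Theorem~3 of \citet{erez2026}. It holds if
$\|r\|_1\le s$ almost surely, since $r(a)^2\le r(a)$. It also covers the model of
their Theorem~2. There, action $a$ produces an observation $o_a$, the reward is a
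known function $g(o_a)\in[0,1]$, and $\sum_a\E[g(o_a)^2\mid x]\le s$ for every
$x$. To obtain \eqref{eq:sparse}, draw the $o_a$ independently given $x$ and set
$r(a)=g(o_a)$.

\paragraph{Example: Bandit multiclass classification.}
Here the actions are labels and $r(a)=\ind{a=y}$, where $y$ is the hidden true
label. Thus \eqref{eq:sparse} holds with $s=1$.

\section{Upper bound via single-phase exploration}\label{sec:main}

\paragraph{The algorithm.}
Algorithm~\ref{alg:main} keeps a weight for each policy. In each round it plays a
uniformly random action with probability $1/2$, and otherwise it follows a policy
drawn in proportion to the weights. A round takes $O(|\Pi|+K)$ operations.

\begin{algorithm}[ht]
\caption{Exploration by Squared Estimates}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{parameters:} $T\in\mathbb N$ and $0<\eta\le 1/(4K)$.
\STATE \textbf{initialize:} $w_0(\pi)=1$ for all $\pi\in\Pi$.
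\FOR{$t=1,\dots,T$}
  \STATE Set $p_t(\pi)=w_{t-1}(\pi)/\sum_{\pi'}w_{t-1}(\pi')$.
  \STATE Observe $x_t$ and set $Q_t(a)=\sum_{\pi}p_t(\pi)\ind{\pi(x_t)=a}$.
  \STATE Play $a_t\sim q_t$, where $q_t(a)=\frac{1}{2K}+\frac12Q_t(a)$, and
  observe $r_t(a_t)$.
  \STATE For all $\pi\in\Pi$, set
  \[
    Y_t(\pi)=\frac{r_t(a_t)\,\ind{\pi(x_t)=a_t}}{q_t(a_t)},
    \qquad
    w_t(\pi)=\frac{w_{t-1}(\pi)}{1-\eta^2Y_t(\pi)^2}.
  \]
\ENDFOR
\STATE \textbf{return:} a policy $\hat\pi\in\Pi$ maximizing
$\widehat R(\pi)=\frac1T\sum_{t=1}^TY_t(\pi)$.
\end{algorithmic}
\end{algorithm}

Since $q_t(a)\ge 1/(2K)$, we always have $0\le\eta Y_t(\pi)\le 1/2$. The weights
are therefore well defined and positive.

\paragraph{Guarantee.}
The main theorem is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sparse} and let $\eps,\delta\in(0,1)$. Run
Algorithm~\ref{alg:main} with
\[
  \eta=\frac{1}{4K+12s/\eps},
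  \qquad
  T=\left\lceil\left(\frac{96s}{\eps^2}+\frac{32K}{\eps}\right)
  \ln\frac{3|\Pi|}{\delta}\right\rceil .
\]
Then its output $\hat\pi\in\Pi$ is $\eps$-optimal with probability at least
$1-\delta$.
\end{theorem}

Infinite classes reduce to finite ones by a covering step, given in
Appendix~\ref{app:natarajan}.

\begin{corollary}\label{cor:natarajan}
In bandit multiclass classification with $K$ labels and a class $\cH$ of Natarajan
dimension $d\ge1$, an $\eps$-optimal member of $\cH$ can be found with probability
at least $1-\delta$ from
\[
  O\left(\left(\frac1{\eps^2}+\frac K\eps\right)
  \left(d\log\frac K\eps+\log\frac1\delta\right)\right)
\]
samples.
\end{corollary}

\paragraph{Analysis.}
Write $\E_t$ for expectation conditioned on the first $t-1$ rounds, which
determine $w_{t-1}$ and $p_t$. We need three properties of the estimates.

\begin{lemma}\label{lem:estimates}
Under \eqref{eq:sparse}, for every round $t$ and every $\pi\in\Pi$,
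\[
  0\le Y_t(\pi)\le 2K,
  \qquad
  \E_t\,Y_t(\pi)=R(\pi),
  \qquad
  \E_t\sum_{\pi'}p_t(\pi')Y_t(\pi')^2\le 2s .
\]
\end{lemma}

\begin{proof}
The first claim follows from $q_t\ge1/(2K)$. For the other two, fix the past and
$(x_t,r_t)$, and average over $a_t\sim q_t$. The average of $Y_t(\pi)$ is
$r_t(\pi(x_t))$. The average of
$\sum_{\pi'}p_t(\pi')Y_t(\pi')^2=Q_t(a_t)\,r_t(a_t)^2/q_t(a_t)^2$ is
\[
  \sum_{a\in\cA}\frac{Q_t(a)}{q_t(a)}\,r_t(a)^2\le 2\|r_t\|_2^2 ,
\]
because $q_t\ge Q_t/2$. Now average over $(x_t,r_t)\sim\cD$.
\end{proof}

The key step shows that the algorithm estimates all the policy values at once.

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:sparse} and let $L=\ln(3|\Pi|/\delta)$. For any $T\ge1$ and
$0<\eta\le1/(4K)$, with probability at least $1-\delta$,
\[
  \bigl|\widehat R(\pi)-R(\pi)\bigr|\le 3\eta s+\frac{2L}{\eta T}
  \qquad\text{for all }\pi\in\Pi .
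\]
\end{theorem}

\begin{proof}
For $\pi\in\Pi$ and $\sigma\in\{-1,+1\}$, define the positive random variables
\[
  M_\sigma(\pi)=\prod_{t=1}^T\bigl(1+\sigma\eta Y_t(\pi)\bigr),
  \qquad
  W_t=\sum_{\pi'\in\Pi}w_t(\pi').
\]
Applying \eqref{eq:key} with $u=\sigma\eta Y_t(\pi)$ and multiplying over $t$
gives
\begin{equation}\label{eq:pathwise}
  e^{\sigma\eta T\widehat R(\pi)}\le M_\sigma(\pi)\,w_T(\pi)\le M_\sigma(\pi)\,W_T .
\end{equation}

We bound the mean of each factor on the right. Since $\E_tY_t(\pi)=R(\pi)$, the
tower rule gives
\[
  \E\,M_\sigma(\pi)=\bigl(1+\sigma\eta R(\pi)\bigr)^T\le e^{\sigma\eta TR(\pi)} .
\]
Since $1/(1-u^2)\le1+\frac43u^2$ for $|u|\le\frac12$, Lemma~\ref{lem:estimates}
also gives
\[
  \E_t\,W_t
  =W_{t-1}\,\E_t\sum_{\pi}\frac{p_t(\pi)}{1-\eta^2Y_t(\pi)^2}
  \le W_{t-1}\Bigl(1+\frac83\eta^2s\Bigr),
  \qquad\text{so}\qquad
  \E\,W_T\le|\Pi|\,e^{3\eta^2sT}.
\]

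By Markov's inequality, each of the $2|\Pi|$ bounds
$M_\sigma(\pi)\le e^{\sigma\eta TR(\pi)+L}$ fails with probability at most
$\delta/(3|\Pi|)$, and the bound $W_T\le e^{3\eta^2sT+L}$ fails with probability
at most $\delta/3$. So all of them hold with probability at least $1-\delta$. In
that case, taking logarithms in \eqref{eq:pathwise} yields
\[
  \sigma\eta T\bigl(\widehat R(\pi)-R(\pi)\bigr)\le3\eta^2sT+2L
\]
for every $\pi$ and both signs $\sigma$. Divide by $\eta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters satisfy $\eta\le1/(4K)$, $3\eta s\le\eps/4$ and
$T\ge8L/(\eta\eps)$. By Theorem~\ref{thm:uniform}, with probability at least
$1-\delta$ every estimate is within $\eps/2$ of the true value. Then for every
$\pi\in\Pi$,
\[
  R(\hat\pi)\ge\widehat R(\hat\pi)-\eps/2\ge\widehat R(\pi)-\eps/2\ge R(\pi)-\eps .
  \qedhere
\]
\end{proof}

\appendix

\section{Extension to combinatorial semi-bandits}\label{app:semi}

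\paragraph{Problem setup.}
An action is now an $m$-element subset of $\{1,\dots,K\}$, and the reward vector
$r\in[0,1]^K$ satisfies $\|r\|_1\le s$ almost surely. Playing $a_t$ reveals
$r_t(j)$ for every $j\in a_t$. The value of a policy is
$R(\pi)=\E\sum_{j\in\pi(x)}r(j)$. Put $\mu=\min(s,m)$.

\paragraph{The algorithm.}
Keep the weight update and the output rule of Algorithm~\ref{alg:main}. In round
$t$, play a uniformly random $m$-set with probability $1/2$, and otherwise play
$\pi(x_t)$ for $\pi\sim p_t$. Let $Q_t(j)=\sum_\pi p_t(\pi)\ind{j\in\pi(x_t)}$.
Coordinate $j$ is then observed with probability
$q_t(j)=\frac{m}{2K}+\frac12Q_t(j)$, and we use the estimates
\[
  Y_t(\pi)=\sum_{j\in\pi(x_t)\cap a_t}\frac{r_t(j)}{q_t(j)} .
\]

\paragraph{Main result.}
We obtain the rate in Theorem~5 of \citet{erez2026} without its extra logarithmic
factors.

\begin{theorem}
Let $\eps,\delta\in(0,1)$. With $1/\eta=4K\mu/m+12s\mu/\eps$ and
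\[
  T=\left\lceil\left(\frac{96s\mu}{\eps^2}+\frac{32K\mu}{m\eps}\right)
  \ln\frac{3|\Pi|}{\delta}\right\rceil ,
\]
the output $\hat\pi\in\Pi$ is $\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:uniform} use the feedback model
only through Lemma~\ref{lem:estimates}. It is therefore enough to verify that
lemma with $K\mu/m$ in place of $K$ and $s\mu$ in place of $s$.

The estimates are unbiased because $j\in a_t$ with probability $q_t(j)$. We have
$\sum_{j\in\pi(x_t)}r_t(j)\le\mu$ and $q_t(j)\ge m/(2K)$, so
$0\le Y_t(\pi)\le2K\mu/m$. Finally, as in \citet{erez2026}, the Cauchy--Schwarz
inequality gives
$Y_t(\pi)^2\le\mu\sum_{j\in\pi(x_t)\cap a_t}r_t(j)/q_t(j)^2$. Hence
\[
  \E_t\sum_\pi p_t(\pi)Y_t(\pi)^2
  \le\mu\,\E_t\sum_{j=1}^K\frac{Q_t(j)}{q_t(j)}\,r_t(j)\le2s\mu .
  \qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:natarajan}}\label{app:natarajan}

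Like \citet{erez2024fast,erez2026}, we reduce to a finite class. We use two
classical facts, under the usual measurability conventions. Neither is needed for
Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] A class with $K$ labels and Natarajan dimension $d\ge1$ induces at most
$(enK^2/d)^d$ labelings on any $n\ge d$ points \citep{haussler1995}.
\item[(b)] Let $n\ge8/\eps$, and suppose that a family of sets has at most $G$
traces on any $2n$ points. The probability that $n$ i.i.d.\ points all miss some
member of measure greater than $\eps$ is at most $2G\,2^{-\eps n/2}$
\citep{blumer1989}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:natarajan}]
Let $\Lambda=d\ln(eK/\eps)+\ln(1/\delta)$ and $n=\lceil100\Lambda/\eps\rceil$.
Observe $n$ contexts while playing arbitrarily. Form $\Pi\subseteq\cH$ by keeping
one hypothesis for each labeling that $\cH$ induces on them. Since
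$d\le\Lambda$ and $n\le200\Lambda/\eps$,
\[
  d\ln\frac{2enK^2}{d}
  \le d\ln400+2d\ln\frac{eK}{\eps}+d\ln\frac{\Lambda}{d}\le9\Lambda .
\]
By (a), $|\Pi|\le e^{9\Lambda}$, and the sets $\{x:h(x)\ne h'(x)\}$ with
$h,h'\in\cH$ have at most $e^{18\Lambda}$ traces on any $2n$ points. Apply (b) to
these sets. Except with probability
$2e^{18\Lambda}2^{-50\Lambda}\le e^{-\Lambda}\le\delta$, every $h\in\cH$ differs
from its representative in $\Pi$ on a set of measure at most $\eps$. In that case
$\max_{\pi\in\Pi}R(\pi)\ge\sup_{h\in\cH}R(h)-\eps$.

Now apply Theorem~\ref{thm:main} to $\Pi$ with $s=1$, on fresh rounds. With
probability at least $1-2\delta$, the output is $2\eps$-optimal for $\cH$. The
total number of rounds is $O((1/\eps^2+K/\eps)\Lambda)$. Halving $\eps$ and
$\delta$ completes the proof.
\end{proof}

\end{document}
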